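# Optimal Layer-Wise Convergence of Hierarchical Split Federated Learning Without Smoothness

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hierarchical split federated learning (HierSFL) aggregates the two sides of a cut neural network at different frequencies. Its convergence theory assumes a smooth loss, which excludes ReLU networks. We remove this assumption. With only layer-wise bounds on gradients and noise, a randomized variant of HierSFL reaches a $(\delta,\epsilon)$-Goldstein stationary point in $O(\Delta V/(\delta\epsilon^3))$ cloud rounds for small $\epsilon$. Here $\Delta$ is the initial gap, and $V$ is an explicit function of the layer bounds, the aggregation periods, the split depth and the data heterogeneity. A lower bound for all randomized protocols with the same schedule matches this rate up to an absolute constant. The rate shows that aggregating the server side at every iteration averages out server-side noise. We also prove that, for linear-span protocols, it does not remove server-side heterogeneity once client-side gradients differ by any positive amount.**

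## I. Introduction

Split federated learning lets a weak device train the first layers of a model while a server trains the rest [2]. In a client-edge-cloud network, an edge server can average its server-side sub-models at every iteration. Client-side sub-models meet only at edge aggregations, and different edges meet only at cloud aggregations. Zhang *et al.* [1, Theorem 1] bound the gradient norm of this HierSFL scheme for smooth non-convex losses, using layer-wise gradient and variance bounds. Sharper guarantees are available for hierarchical SGD [3], multi-tier split learning [4] and hierarchical gradient correction [5]. All of them require smoothness.

Without smoothness, the standard target is Goldstein stationarity [6], [7]. On one machine, Cutkosky *et al.* [8] obtain the optimal stochastic complexity $O(\delta^{-1}\epsilon^{-3})$, and Kornowski [9] shows that exact gradients do not improve it. Decentralized extensions [10]–[12] communicate at every step. For intermittent communication and smooth convex losses, Woodworth *et al.* [13] show that the better of accelerated minibatch and single-machine training is optimal up to logarithms. These results do not cover a model whose layers are shared at different frequencies, so three questions remain. **(1)** Can training on the HierSFL schedule converge without smoothness? **(2)** What is the best possible dependence on each layer, on the aggregation periods and on the cut? **(3)** Which errors does frequent server-side aggregation remove?

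Theorems 1 and 2 answer **(1)** and **(2)** with matching bounds, and Corollary 2 and Theorem 3 answer **(3)**. The update rule of [1] has to change for this. With identical data and exact gradients it is deterministic gradient descent, and no deterministic method has a dimension-free guarantee in this setting [14]. Our method keeps the aggregation schedule and chooses, for each layer, how widely that layer is shared.

Several tools are borrowed. The upper bound uses online-to-non-convex conversion [8], random interpolation [7], randomized telescoping [15] and the client-edge-cloud gradient decomposition of [5]. Layer-dependent aggregation periods appear in [16]. The lower bounds use randomly embedded zero-chains [17], [18] and the alternation of links between machines [19]. Their single-machine special cases are due to [8], [9].

Section II describes the system and the algorithm. Section III proves convergence, Section IV proves the lower bounds and compares aggregation strategies, and Section V concludes.

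## II. Hierarchical Split Federated Learning Systems

### A. Client-Edge-Cloud Protocols

There are $Z\ge2$ edge servers with $M\ge2$ clients each. The $N=ZM$ clients are indexed by $n=(z,i)\in\mathbb Z_Z\times\mathbb Z_M$. The objective is $f=\frac1N\sum_nf_n$, and $f^z$ is the average loss of edge $z$. Layers $1,\dots,L_c$ are client-side and layers $L_c+1,\dots,L^T$ are server-side. An edge aggregation occurs every $\tau_1$ iterations and a cloud aggregation every $\tau=\tau_1\tau_2$ iterations. Training starts at $\mathbf x^0$ and lasts $K$ cloud rounds.

At each iteration, every client queries an independent stochastic gradient of its own loss at one model. In a *protocol*, this model may be any measurable function of a shared random seed and of:

1. the client's own earlier gradients;
2. the server-side layers of all earlier gradients in its edge;
3. all gradients in its edge up to the latest edge aggregation;
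4. all gradients up to the latest cloud aggregation.

The output $\hat{\mathbf x}$ may depend on the seed and on all gradients. The algorithm of [1] is a protocol. We count aggregations and do not restrict message sizes.

### B. Layer-Wise HierSFL

Every layer receives one of four types.

- A *private* layer is client-side and differs between clients.
- An *edge* layer is client-side and is common to an edge.
- A *server* layer is server-side and is common to an edge.
- A *cloud* layer, on either side, is common to all clients.

Let $N_l$ be the size of the group that shares layer $l$. For arrays $\mathbf X=(\mathbf X_n)_n$ of model-sized vectors, put $\langle\mathbf X,\mathbf Y\rangle_N=\frac1N\sum_n\langle\mathbf X_n,\mathbf Y_n\rangle$. Let $\mathcal P$ be the orthogonal projection that averages each layer over its groups.

Suppose client $n=(z,i)$ holds the model $\mathbf w_n$. We define five estimates, all evaluated at $\mathbf w_n$ with fresh samples. Their random shifts are uniform and common to all $n$.

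- $\mathbf A_n$ is one gradient of client $n$, and $\mathbf A'_n$ is the mean of $\tau_1$ such gradients.
- $\mathbf B_n$ is the mean of $\tau_1$ gradients of client $(z,i+j)$, for a random $j\in\mathbb Z_M$.
- $\mathbf B'_n$ is the mean of $\tau_2$ independent copies of $\mathbf B_n$.
- $\mathbf C_n$ is formed like $\mathbf B'_n$, but by the clients of edge $z+j'$, for one random $j'\in\mathbb Z_Z$.

With independent coins $a\sim\mathrm{Bernoulli}(1/\tau_1)$ and $b\sim\mathrm{Bernoulli}(1/\tau)$, set

$$\mathbf g=\mathcal P\left(\mathbf X^0+\tau_1a\,\mathbf X^1+\tau b\,\mathbf X^2\right),\tag{1}$$

where Table I specifies each layer of $\mathbf X^0,\mathbf X^1,\mathbf X^2$. The table also lists the nominal update period $I_l$.

**Table I. Layer types**

| Type | $N_l$ | $I_l$ | $\mathbf X^0$ | $\mathbf X^1$ | $\mathbf X^2$ |
|---|---|---|---|---|---|
| private | $1$ | $1$ | $\mathbf A$ | $\mathbf B-\mathbf A'$ | $\mathbf C-\mathbf B'$ |
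| server | $M$ | $1$ | $\mathbf A$ | $\mathbf B-\mathbf A'$ | $\mathbf C-\mathbf B'$ |
| edge | $M$ | $\tau_1$ | $0$ | $\mathbf B$ | $\mathbf C-\mathbf B'$ |
| cloud | $N$ | $\tau$ | $0$ | $0$ | $\mathbf C$ |

**Algorithm 1. Layer-Wise HierSFL** (parameters $Q,T,D,\eta,r$)

1. Draw the coins of all $QT$ steps. Redraw them all until the schedule below fits in $K$ cloud rounds.
2. For each epoch $j=0,\dots,Q-1$, set $\mathbf x_n=\mathbf x^j$ and $\mathbf m_n=0$ for all $n$, and repeat the following step $T$ times.
   - Draw $s$ uniformly from $[0,1]$ and $\mathbf e$ uniformly from the ball of radius $r$, both common to all clients.
   - Set $\mathbf w_n=\mathbf x_n+s\mathbf m_n+\mathbf e$, and then $\mathbf x_n\leftarrow\mathbf x_n+\mathbf m_n$.
   - Compute (1) and set $\mathbf m_n\leftarrow\mathbf m_n-\eta\mathbf g_n$.
   - For each of the four types, project that part of $\mathbf m_n$ onto the ball of radius $D$.

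   End the epoch by setting $\mathbf x^{j+1}=\mathbf x_n$ for a uniformly random client $n$.
3. Output a uniformly random element of $\{\mathbf x^0,\dots,\mathbf x^{Q-1}\}$.

A step with $a=b=0$ takes one iteration and uses only items 1 and 2 of the protocol. During such a step, edge and cloud layers move with their stored momentum. If $a=1$, the clients wait for the next edge aggregation and spend two edge periods on $\mathbf A'$ and $\mathbf B$. If $b=1$, they wait for the next cloud aggregation and spend two cloud rounds on $\mathbf B'$ and $\mathbf C$. The aggregations relay the models and the results, and each epoch ends at a cloud aggregation. The schedule therefore takes at most

$$Q\tau+\sum\nolimits_{\text{steps}}(1+3\tau_1a+3\tau b)\tag{2}$$

iterations.

## III. Convergence Analysis of Layer-Wise HierSFL

### A. Preliminaries

The losses are locally Lipschitz, and $f(\mathbf x^0)-\inf f\le\Delta$ with $\Delta>0$. The assumptions are imposed wherever all $f_n$ are differentiable, which is almost everywhere. We write $\nabla_l$ for the gradient in layer $l$.

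**Assumption 1.** *(Variance).* Stochastic gradients are unbiased, and $\mathbb E\|\tilde\nabla_lf_n-\nabla_lf_n\|^2\le\sigma_l^2$.

**Assumption 2.** *(Gradient bounds).* $\|\nabla_lf_n\|\le G_l$, where $G_l>0$.

These are Assumptions 2 and 3 of [1], stated per layer. Treating each side as one layer gives the form displayed there. Put $G_r^2=\sum_{l\le L_c}G_l^2$, $G_s^2=\sum_{l>L_c}G_l^2$, $G^2=G_r^2+G_s^2$ and $\sigma^2=\sum_l\sigma_l^2$.

**Assumption 3.** *(Heterogeneity).* For $n$ in edge $z$, $\|\nabla f_n-\nabla f^z\|\le\zeta_e$ and $\|\nabla f^z-\nabla f\|\le\zeta_c$, where $\zeta_e,\zeta_c\le2G$.

Assumption 3 is no restriction, since it always holds with $\zeta_e=\zeta_c=2G$. The IID setting of [1] is $\zeta_e=\zeta_c=0$.

For $\delta>0$, let $\|\nabla f(\mathbf x)\|_\delta$ be the least norm of a convex combination of Clarke subgradients taken within distance $\delta$ of $\mathbf x$. The point $\mathbf x$ is $(\delta,\epsilon)$-Goldstein stationary if this is at most $\epsilon$. Some step of length $\delta$ from $\mathbf x$ decreases $f$ by at least $\delta\|\nabla f(\mathbf x)\|_\delta$ whenever this quantity is positive [6]. Hence

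$$\|\nabla f(\mathbf x^0)\|_\delta\le\min\{G,\Delta/\delta\}.\tag{3}$$

The rate is governed by a sum of six terms:

$$\begin{aligned}V={}&\frac{G^2}{\tau}+\frac{\sigma^2}{N\tau}+\sum_{l=1}^{L^T}\min\Big\{G_l^2,\frac{\sigma_l^2}{M\tau}\Big\}+\frac1{\tau_2}\sum_{l=1}^{L_c}\min\Big\{G_l^2,\frac{\sigma_l^2}{\tau_1}\Big\}\\&+\zeta_c^2+\frac{\min\{G_r^2,\zeta_e^2\}}{\tau_2}.\end{aligned}\tag{4}$$

We make layer $l$ a cloud layer if $\sigma_l^2\ge M\tau G_l^2$. Every other server-side layer is a server layer. A remaining client-side layer is private if $\sigma_l^2<\tau_1G_l^2$ and $\zeta_e<G_r$, and is an edge layer otherwise.

### B. Convergence Proof

Lemma 1 controls the estimator and Lemma 2 controls one epoch. Both treat the coins as independent. The redrawing is handled in Theorem 1.

**Lemma 1.** *(One Step). If $\mathcal P\mathbf w=\mathbf w$, then, given $\mathbf w$,*

$$\mathbb E\,\mathbf g=\mathcal P(\nabla f(\mathbf w_n))_n,\qquad\mathbb E\|\mathbf g\|_N^2\le W:=18\tau V.$$

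*Proof.* The mean of $\mathbf A_n$ and $\mathbf A'_n$ is $\nabla f_n(\mathbf w_n)$. That of $\mathbf B_n$ and $\mathbf B'_n$ is $\nabla f^z(\mathbf w_n)$, and that of $\mathbf C_n$ is $\nabla f(\mathbf w_n)$. Each row of Table I therefore telescopes in expectation, which proves the first claim.

Put $\Sigma=\sum_l\sigma_l^2/N_l$. Given the shifts, the sampling noise is centered and independent across samples. It contributes at most $\Sigma$, $2\Sigma/\tau_1$ and $2\Sigma/\tau$ to $\mathbb E\|\mathcal P\mathbf X^i\|_N^2$ for $i=0,1,2$, respectively.

Now remove this noise. Layer $l$ of each of the five estimates has norm at most $G_l$, and $\|\mathbf B_n-\mathbf A'_n\|\le2\zeta_e$. Given $j'$, the difference $\mathbf C_n-\mathbf B'_n$ has a mean of norm at most $2\zeta_c$ and variance at most $2\zeta_e^2/\tau_2$. If no layer is private, all clients of an edge hold the same model. In that case $\mathcal P$ cancels the shifts within edges, and both $\zeta_e$ terms vanish.

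Let $\iota=1$ if some layer is private and $\iota=0$ otherwise. Then

$$\begin{aligned}\mathbb E\|\mathbf g\|_N^2&\le3\,\mathbb E\left[\|\mathcal P\mathbf X^0\|_N^2+\tau_1\|\mathcal P\mathbf X^1\|_N^2+\tau\|\mathcal P\mathbf X^2\|_N^2\right]\\&\le3\Big[\sum\nolimits_lI_lG_l^2+5\Sigma+6\iota\tau_1\zeta_e^2+4\tau\zeta_c^2\Big].\end{aligned}$$

It remains to check that $\sum_lI_lG_l^2+\Sigma+\iota\tau_1\zeta_e^2+\tau\zeta_c^2\le\tau V$.

- The first two terms of $\tau V$ cover $G_l^2$ for private and server layers, and $\sigma_l^2/N$ for cloud layers.
- The third covers $\tau G_l^2$ for cloud layers, and $\sigma_l^2/M$ for server and edge layers. The fifth is $\tau\zeta_c^2$.
- If $\zeta_e<G_r$, the fourth covers $\sigma_l^2$ for private layers and $\tau_1G_l^2$ for edge layers, and the sixth covers $\tau_1\zeta_e^2$.
- If $\zeta_e\ge G_r$, then $\iota=0$, and the sixth covers $\tau_1G_l^2$ for all edge layers together. ∎

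**Lemma 2.** *(One Epoch). Let $r\le\delta/2$, $D=\delta/(4T)$, $\eta=2D/\sqrt{WT}$ and $\bar f(\mathbf x)=\mathbb Ef(\mathbf x+\mathbf e)$. Then*

$$\mathbb E\|\nabla f(\mathbf x^j)\|_\delta\le\frac4\delta\,\mathbb E\left[\bar f(\mathbf x^j)-\bar f(\mathbf x^{j+1})\right]+3\sqrt{W/T}.\tag{5}$$

*Proof.* Index the steps of the epoch by $t$. By induction, $\mathcal P\mathbf m_t=\mathbf m_t$ and $\mathcal P\mathbf w_t=\mathbf w_t$. Apply Lemma 1 and integrate over $\mathbf e$ and $s$. Given the past,

$$\mathbb E\langle\mathbf g_t,\mathbf m_t\rangle_N=\frac1N\sum_n\left[\bar f(\mathbf x_n+\mathbf m_{t,n})-\bar f(\mathbf x_n)\right],$$

where $\mathbf x_n$ is the value before step $t$. The final client is uniform, so

$$\sum\nolimits_t\mathbb E\langle\mathbf g_t,\mathbf m_t\rangle_N=\mathbb E\left[\bar f(\mathbf x^{j+1})-\bar f(\mathbf x^j)\right].\tag{6}$$

Fix a client and a type, and write $g_t,m_t$ for the corresponding parts. For $\|u\|\le D$, the projection gives $\|m_{t+1}-u\|^2\le\|m_t-\eta g_t-u\|^2$. Summing,

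$$\sum\nolimits_t\langle g_t,m_t-u\rangle\le\frac{D^2}{2\eta}+\frac\eta2\sum\nolimits_t\|g_t\|^2.$$

Choose $u$ of norm $D$ opposite to $\sum_tg_t$, sum over the types, and average over the clients. With $\hat{\mathbf g}=\frac1{NT}\sum_{t,n}\mathbf g_{t,n}$, the triangle inequality gives

$$DT\|\hat{\mathbf g}\|\le-\sum\nolimits_t\langle\mathbf g_t,\mathbf m_t\rangle_N+\frac{2D^2}\eta+\frac\eta2\sum\nolimits_t\|\mathbf g_t\|_N^2.\tag{7}$$

The last two terms have total expectation at most $2D\sqrt{WT}$.

Every $\mathbf w_{t,n}$ lies within $2DT+r\le\delta$ of $\mathbf x^j$. Hence $\|\nabla f(\mathbf x^j)\|_\delta\le\|\bar{\mathbf g}\|$ for $\bar{\mathbf g}=\frac1{NT}\sum_{t,n}\nabla f(\mathbf w_{t,n})$. Since $\mathcal P$ preserves the mean over clients, $\hat{\mathbf g}-\bar{\mathbf g}$ is an average of $T$ martingale differences with second moments at most $W$. Thus $\mathbb E\|\hat{\mathbf g}-\bar{\mathbf g}\|\le\sqrt{W/T}$. Combining this with (6) and (7) proves (5). ∎

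**Theorem 1.** *(Convergence Without Smoothness). Under Assumptions 1 to 3, for every $K\ge1$ and $\delta>0$, there is a protocol with*

$$\mathbb E\|\nabla f(\hat{\mathbf x})\|_\delta\le300\left[\Big(\frac{\Delta V}{\delta K}\Big)^{1/3}+\frac{\Delta}{\delta K}\right].\tag{8}$$

*Proof.* Put $\epsilon=13(\Delta V/(\delta K))^{1/3}+8\Delta/(\delta K)$. If $\epsilon\ge\min\{G,\Delta/\delta\}$, output $\mathbf x^0$ and use (3). Otherwise run Algorithm 1 with

$$T=\lceil W/\epsilon^2\rceil\le\frac{2W}{\epsilon^2},\qquad Q=\Big\lceil\frac\Delta{\delta\epsilon}\Big\rceil\le\frac{2\Delta}{\delta\epsilon},\qquad r=\min\Big\{\frac\delta2,\frac\Delta G\Big\},$$

and with $D,\eta$ as in Lemma 2. Then $\bar f(\mathbf x^0)-\inf\bar f\le2\Delta$. Averaging (5) over the epochs bounds the expected error by $11\epsilon$ for independent coins.

The mean of (2) is $Q\tau+7QT$. We have $Q\le K/4$ and $7QT\le504K\tau/13^3\le K\tau/4$. By Markov's inequality, the schedule fits with probability at least $1/2$. Redrawing conditions on this event, which at most doubles the expectation of a non-negative error. The error is therefore at most $22\epsilon$. ∎

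**Corollary 1.** *If $f$ is also $L$-smooth, a suitable $\delta$ gives*

$$\mathbb E\|\nabla f(\hat{\mathbf x})\|=O\big((L\Delta V/K)^{1/4}+(L\Delta/K)^{1/2}\big).$$

*Proof.* Use $\|\nabla f(\mathbf x)\|\le\|\nabla f(\mathbf x)\|_\delta+L\delta$, with $L\delta$ equal to the expression inside the $O(\cdot)$. ∎

To compare with [1, Eq. (19)], we omit its term $-\sum_lG_l^2$. That term cannot hold as printed, since a small learning rate and large upper bounds $G_l$ make the right-hand side negative. The remaining bound gives at best $O((L\Delta(G^2+\sigma^2)/K)^{1/4})$ for the expected gradient norm. Corollary 1 replaces $G^2+\sigma^2$ by $V\le8G^2+\sigma^2/(N\tau)$. For smooth losses, the bounds of [3]–[5] can be sharper than Corollary 1. Our gain over those results is that (8) needs no smoothness.

## IV. Lower Bounds and Comparisons

### A. A Hard Chain

Fix a positive multiple $m$ of $16$ and integers $1\le J\le m$ and $\kappa\ge1$. Put $k=3\kappa-2$, $S=mJ/8$ and $\rho=\sqrt m/100$. For $s=jm/8+i$ with $0\le i<m/8$, let $\ell(s)=jm+i$. Note that $\ell(s)\equiv s\pmod2$.

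Put $\gamma=1/(96m^2)$ and $\theta=\gamma/(8\sqrt k)$. A matrix $\mathbf t\in\mathbb R^{mJ\times k}$ is *at stage $s$* if every row $e>\ell(s)$ has fewer than $\kappa$ entries of magnitude above $\theta$. Matrices carry the Frobenius norm.

**Lemma 3.** *There is a $C^\infty$ function $H$ on $\mathbb R^{mJ\times k}$ with Lipschitz gradient, $|H|\le9J$ and $\|\nabla H\|\le18$, such that for every $\mathbf t$ at a stage $s<S$:*

*(a) the rows $e>\ell(s)+1$ of $\nabla H(\mathbf t)$ vanish;*

*(b) some unit $\mathbf v$ satisfies $\langle\mathbf v,\nabla H(\mathbf t')\rangle\ge1/(4\sqrt m)$ whenever $\|\mathbf t'-\mathbf t\|\le\rho$;*

*(c) $|\langle\mathbf t,\nabla H(\mathbf t')\rangle|\le21m$ whenever $\|\mathbf t'-\mathbf t\|\le\rho$.*

*Proof. Step 1: one block.* For $\mathbf z\in\mathbb R^m$, define the rate limiter

$$Y_{m+1}=0,\qquad Y_i=Y_{i+1}+\mathrm{clip}_{[-\gamma,\gamma]}(z_i-Y_{i+1}),\qquad Y(\mathbf z)=Y_1.$$

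Then $|Y_i|\le m\gamma$. Off finitely many hyperplanes, there are two cases.

- Some step is unclipped. Then $\nabla Y$ is the coordinate vector of the least such index.
- All steps are clipped. Then $\nabla Y=0$, and the $Y_i$ form a walk from $0$ with steps $\pm\gamma$. At least $m/2$ of its steps move away from $0$, and each of those has $|z_i|>\gamma$.

*Step 2: joining the blocks.* Write $\mathbf z\in\mathbb R^{mJ}$ as $(\mathbf z^1,\dots,\mathbf z^J)$. Let $\psi(u)=\mathrm{sign}(u)\min\{(|u|-\gamma/2)_+,1\}$ and $\lambda_0=1$. For $1\le j\le J$, put

$$\mu_j=\frac1m\sum_i|\psi(z^j_i)|,\qquad\lambda_j=\mathrm{clip}_{[0,1]}(8\mu_j-1),\qquad p_j=2\min\{\lambda_{j-1},1-\lambda_j\}.$$

Let $w$ be the projection of $p$ onto the unit ball of $\mathbb R^J$. The map $\mathbf z\mapsto\mu$ is $(1/\sqrt m)$-Lipschitz, so $\mathbf z\mapsto w$ is $(24/\sqrt m)$-Lipschitz. Define

$$h(\mathbf z)=\sum_jw_jY(\mathbf z^j)+\frac8m\sum_e\psi(z_e).$$

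The vector $(Y(\mathbf z^j))_j$ has norm at most $1/96$. Hence $|h|\le9J$ and, almost everywhere,

$$\nabla h=\sum_jw_j\nabla Y(\mathbf z^j)+\frac8m(\psi'(z_e))_e+\mathbf r,\qquad\|\mathbf r\|\le\frac1{4\sqrt m}.\tag{9}$$

Since $J\le m$, this gives $\|\nabla h\|\le10$. Also $\partial_eh=0$ when $|z_e|>2$, so $|\langle\mathbf z,\nabla h(\mathbf z)\rangle|\le20m$.

Let $s=jm/8+i<S$, and let $\Omega_s$ be the open set where $|z_e|<\gamma/2$ for all $e>\ell(s)$. On $\Omega_s$, $\psi$ vanishes at these coordinates and $\lambda_{j+1}=\dots=\lambda_J=0$. So all weights after $w_{j+1}$ vanish. In block $j+1$, backward induction shows that the steps $i+1,\dots,m$ are unclipped. Thus, on $\Omega_s$, $h$ depends only on its first $\ell(s)+1$ coordinates.

Fix $\mathbf z\in\Omega_s$. The first index $j$ with $\lambda_j\le1/2$ has $p_j\ge1$, so $\|w(\mathbf z)\|=1$. Let $v$ be the unit vector whose entries in each block $j$ equal $w_j(\mathbf z)/\sqrt m$. Consider $\mathbf z'$ with $\|\mathbf z'-\mathbf z\|\le\sqrt m/48$. Then $\langle w(\mathbf z),w(\mathbf z')\rangle\ge1/2$.

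If $w_j(\mathbf z)>0$, then $\mu_j(\mathbf z)<1/4$ and $\mu_j(\mathbf z')<3/8$. So fewer than $3m/8$ entries in block $j$ of $\mathbf z'$ have $|\psi|=1$. In the second case of Step 1, at least $m/8$ entries therefore have $\psi'=1$. In both cases, the entries of $\nabla h(\mathbf z')-\mathbf r$ in block $j$ sum to at least $w_j(\mathbf z')$. By (9), for almost every such $\mathbf z'$,

$$\langle v,\nabla h(\mathbf z')\rangle\ge\frac1{2\sqrt m}-\frac1{4\sqrt m}=\frac1{4\sqrt m}.\tag{10}$$

*Step 3: requiring $\kappa$ entries per row.* Let $\mathcal M(\mathbf t)_e$ be $\sqrt k$ times the mean of the $\kappa$ middle order statistics of row $e$. The map $\mathcal M$ is $\sqrt3$-Lipschitz, positively homogeneous and piecewise linear. Its linear pieces are surjective, so the chain rule for $h\circ\mathcal M$ holds almost everywhere. Let $H$ be the convolution of $h\circ\mathcal M$ with a smooth density supported in the ball of radius $\theta$. The global bounds follow.

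If $\mathbf t$ is at stage $s$, then $\mathcal M$ maps the ball of radius $2\theta$ about $\mathbf t$ into $\Omega_s$, because $3\theta\sqrt k<\gamma/2$. This proves (a).

For (b), let $\mathbf v$ have entries $v_e/\sqrt k$ in row $e$. Adding a multiple of $\mathbf v$ to the argument adds the same multiple of $v$ to $\mathcal M$. Now use (10) and $\sqrt3(\rho+\theta)\le\sqrt m/48$.

For (c), homogeneity gives $|\langle\mathbf t'',\nabla(h\circ\mathcal M)(\mathbf t'')\rangle|\le20m$ almost everywhere. Replacing the first $\mathbf t''$ by $\mathbf t$ costs at most $18(\rho+\theta)\le m$. ∎

### B. Optimality Among All Protocols

Take weights $\pi_{n,e}\in[0,3]$ that depend on $e$ only through its parity and have mean $1$ over $n$. Let $\vartheta$ be smooth, with $0\le\vartheta'\le1$, $|\vartheta|\le2\beta$, and $\vartheta(u)=u$ for $|u|\le\beta$. Define

$$\Theta_n(\mathbf t)_{e,i}=t_{e,i}+(\pi_{n,e}-1)\vartheta(t_{e,i}),\qquad H_n=H\circ\Theta_n.$$

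The Jacobians of the $\Theta_n$ are diagonal, have entries in $[0,3]$, and average to the identity. As $\beta\to0$, each $\Theta_n$ tends uniformly to the identity. Since $\nabla H$ is Lipschitz, we can fix $0<\beta\le\theta/3$ so that $\frac1N\sum_n\nabla H_n$ is everywhere within $1/(24\sqrt m)$ of $\nabla H$.

Let $\mathbb R^d$ be the direct sum of copies of $\mathbb R^{d'}$, one for each entry $(e,i)$. In each copy, draw an independent uniform unit vector $\mathbf u_{e,i}$. These vectors form the orthonormal columns of a matrix $U$. Put $R=300m^{3/2}$ and choose smooth functions $\chi,\omega$ such that:

- $0\le\chi\le1$ and $|\chi'|\le1/R$, with $\chi=1$ on $[0,4R]$ and $\chi=0$ on $[6R,\infty)$;
- $0\le\omega'\le22$, with $\omega=0$ on $[0,2R]$ and $\omega'=22$ on $[3R,\infty)$.

Set

$$F_n(\mathbf y)=\chi(\|\mathbf y\|)H_n(U^\top\mathbf y)+\omega(\|\mathbf y\|),\qquad F=\frac1N\sum_nF_n.$$

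Then $\|\nabla F_n\|\le80$ and $F(0)-\inf F\le18J$.

**Lemma 4.** *If $\|\mathbf y\|\ge3.5R$, or if $U^\top\mathbf y$ is at a stage $s<S$, then $\|\nabla F(\mathbf y)\|_\rho\ge1/(8\sqrt m)$.*

*Proof.* It suffices to find a vector of norm at most $1$ whose inner product with $\nabla F$ is at least $1/(8\sqrt m)$ throughout the ball of radius $\rho$ about $\mathbf y$. Write $\hat{\mathbf y}=\mathbf y/\|\mathbf y\|$.

If $\|\mathbf y\|\ge3.5R$, take $\hat{\mathbf y}$. The $\omega$ term contributes at least $21$, and the other term has gradient norm at most $20$.

If $\|\mathbf y\|\le R$, take $U\mathbf v$ with $\mathbf v$ from Lemma 3(b).

Otherwise take $U\mathbf v-\langle U\mathbf v,\hat{\mathbf y}\rangle\hat{\mathbf y}$, which is orthogonal to $\mathbf y$. Here $\chi=1$ on the ball. By Lemma 3(b) and (c), the inner product is at least

$$\frac1{4\sqrt m}-\frac{21m}R-\frac1{24\sqrt m}-\frac{22\rho}{2R}\ge\frac1{8\sqrt m}.\qquad∎$$

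We now distribute $F_n$ over the layers. Let $\mathbf x^0=0$, and let every layer $\mathbf x_{[l]}$ lie in $\mathbb R^d$. Given $0\le\Lambda_l\le G_l$ with $\Lambda^2=\sum_l\Lambda_l^2>0$, put

$$f_n(\mathbf x)=\frac{\Lambda\delta}{80\rho}F_n(\mathbf y(\mathbf x)),\qquad\mathbf y(\mathbf x)=\frac\rho\delta\sum_l\frac{\Lambda_l}\Lambda\mathbf x_{[l]}.\tag{11}$$

Then $\nabla_lf_n=\frac{\Lambda_l}{80}\nabla F_n$ and $\|\nabla f(\mathbf x)\|_\delta\ge\frac\Lambda{80}\|\nabla F(\mathbf y(\mathbf x))\|_\rho$.

The stochastic gradient draws $\xi$ uniformly from $\{1,\dots,k\}$ and replaces $\nabla F_n$ by $kE_\xi\nabla F_n$, where $E_\xi$ projects onto the copies $(e,\xi)$ for all $e$. It is unbiased, and its variance in layer $l$ is at most $3(\kappa-1)\Lambda_l^2$.

Table II gives one instance for each non-zero term of (4), in the same order.

**Table II. Hard instances**

| Row | $\Lambda_l$ | $\kappa$ | $P$ |
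|---|---|---|---|
| 1 | $G_l$ | $1$ | $K\tau$ |
| 2 | $\sigma_l/\sqrt{3\kappa}$ | $\lceil\max_l\sigma_l^2/G_l^2\rceil$ | $KN\tau/\kappa$ |
| 3 | $\min\{G_l,\sigma_l/\sqrt{3\kappa}\}$ | $M\tau$ | $K$ |
| 4 | $\min\{G_l,\sigma_l/\sqrt{3\kappa}\}\,\mathbf 1_{l\le L_c}$ | $\tau_1$ | $K\tau_2$ |
| 5 | $G_l\zeta_c/(2G)$ | $1$ | $K$ |
| 6 | $G_l\min\{1,\zeta_e/(2G_r)\}\,\mathbf 1_{l\le L_c}$ | $1$ | $K\tau_2$ |

Rows 1 to 4 use $\pi\equiv1$. In row 5, divide the edges as evenly as possible into an odd class and an even class. In row 6, divide the clients in this way, identically in every edge. In these two rows, $\pi_{n,e}$ is the reciprocal of the fraction of clients in the class of $n$ when $e$ has that parity, and is zero otherwise.

Every row satisfies Assumptions 1 to 3, and $K\Lambda^2/P$ is at least one quarter of the corresponding term of (4).

**Lemma 5.** *Fix a row of Table II with $P<S$. If $d'$ is large enough, then for every protocol, $\mathbf y(\hat{\mathbf x})$ satisfies the hypothesis of Lemma 4 with probability at least $1/2$ over $U$ and the run.*

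*Proof. Step 1: levels.* For queries, write $q'\prec q$ if $q$ may use the answer to $q'$. In rows 4 and 6, we ignore item 2 of the protocol, since server-side gradients are zero. In the other rows, we enlarge item 2 to whole gradients. Both relations are transitive. The output counts as a last query, preceded by all others.

Define the *level* $s(q)$ recursively. It is the largest $s\ge1$ for which at least $\kappa$ active predecessors of $q$ have level $s-1$, or $0$ if there is no such $s$. A query of client $n$ is *active* if $\pi_{n,s(q)+1}\ne0$. Levels are deterministic and do not decrease along $\prec$. By maximality, fewer than $\kappa$ active predecessors of $q$ have level $s(q)$.

We claim that all levels are at most $P$. In row 1, the level grows by at most one per iteration. In row 2, reaching level $s$ takes at least $s\kappa$ queries.

In rows 3 and 5, call a cloud round a period. In rows 4 and 6, use edge periods. We show by induction that an active query in period $j=0,\dots,P-1$ has level at most $j$. Otherwise it has $\kappa$ active predecessors exactly one level below it, and by induction they lie in its own period. In rows 3 and 4, it has fewer than $\kappa$ predecessors in that period. In rows 5 and 6, those predecessors belong to its own class, which is not active at two consecutive levels. The claim follows.

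*Step 2: hidden directions.* Let $\mathcal R(q)$ contain all entries in rows $e\le\ell(s(q))$, together with $(\ell(s(q))+1,\xi_q)$ if $q$ is active. An entry is *hidden from $q$* if it lies in no $\mathcal R(q')$ with $q'\prec q$. By Step 1, each row $e>\ell(s(q))$ has fewer than $\kappa$ entries that are not hidden from $q$.

An answer at $\mathbf y$ has the form $\sum_ec_e\mathbf u_{e,\xi}+c_0E_\xi\mathbf y$. The scalars depend on $U$ only through $U^\top\mathbf y$, and the answer does not depend on $U$ if $\|\mathbf y\|>6R$. Consider the *censored* run, in which the terms with $(e,\xi_q)\notin\mathcal R(q)$ are deleted.

Fix $(e,i)$, and condition on the seed, all $\xi_q$, and the other columns of $U$. In the censored run, the queries from which $(e,i)$ is hidden depend on $\mathbf u_{e,i}$ only through inner products with earlier such queries of norm at most $6R$.

Apply Gram–Schmidt to the components of these bounded queries in copy $(e,i)$. Given the coefficients observed so far, the remainder of $\mathbf u_{e,i}$ is rotation invariant in the orthogonal complement. The successive coefficients are therefore distributed as the first coordinates of a uniform unit vector, and their squares sum to at most $(NK\tau+1)/d'$ in expectation.

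By Markov's inequality, the probability that one of these queries has $|\langle\mathbf u_{e,i},\mathbf y_q\rangle|>\beta$ is at most $36R^2(NK\tau+1)/(\beta^2d')$. For large $d'$, a union bound shows that with probability at least $1/2$ this happens for no entry.

*Step 3: the runs coincide.* On this event, take a query with $\|\mathbf y_q\|\le6R$. Both $U^\top\mathbf y_q$ and $\Theta_n(U^\top\mathbf y_q)$ are at stage $s(q)$. By Lemma 3(a), $c_e=0$ for $e>\ell(s(q))+1$. If $q$ is inactive, then $\kappa=1$, so the single entry of row $\ell(s(q))+1$ is hidden. The derivative of $\Theta_n$ in that entry is zero, so its coefficient vanishes too.

Censoring therefore changes no answer, and the censored run is the true run. Its output has norm above $6R$ or is at a stage at most $P$. ∎

**Theorem 2.** *(Matching Lower Bound). Fix all parameters except $K$. For every sufficiently large $K$, there are layer dimensions in which every protocol has an instance satisfying Assumptions 1 to 3 and $f(\mathbf x^0)-\inf f\le\Delta$ with*

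$$\mathbb E\|\nabla f(\hat{\mathbf x})\|_\delta\ge10^{-5}\Big(\frac{\Delta V}{\delta K}\Big)^{1/3}.\tag{12}$$

*Proof.* Choose the row of the largest term of (4), so that $\Lambda^2/P\ge V/(24K)$. Put $\Gamma=\Delta/(\Lambda\delta)$, and let $K$ be large enough that $P\ge\max\{\Gamma^4,\Gamma^{-2}\}$. In particular, $P\ge\Gamma$.

Let $m$ be the least multiple of $16$ with $\sqrt m\ge23(P/\Gamma)^{1/3}$, and let $J=\lfloor\Gamma\sqrt m/23\rfloor$. Then

$$\sqrt m\le24(P/\Gamma)^{1/3},\qquad1\le J\le m,\qquad S\ge\Gamma m^{3/2}/368>2P.$$

The initial gap in (11) is at most $22.5\Lambda\delta J/\sqrt m\le\Delta$. By Lemmas 4 and 5, the expected error, averaged over $U$, is at least

$$\frac{\Lambda}{1280\sqrt m}\ge\frac1{30720}\Big(\frac{\Delta\Lambda^2}{\delta P}\Big)^{1/3}.$$

This is at least the right-hand side of (12), so some fixed $U$ satisfies (12). ∎

### C. Effect of Split Depth and Server-Side Aggregation

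Call a protocol *synchronous* if it does not use item 2 of Section II-A.

**Corollary 2.** *For all sufficiently small $\epsilon$, the least number of cloud rounds that guarantees $\mathbb E\|\nabla f(\hat{\mathbf x})\|_\delta\le\epsilon$ in every dimension is $\Theta(\Delta V/(\delta\epsilon^3))$, with absolute constants. For synchronous protocols, the same holds with $L_c$ replaced by $L^T$ in $V$ and $G_r$.*

*Proof.* Combine (8) and (12). Synchronous protocols are exactly the protocols for $L_c=L^T$. ∎

The cut enters only the fourth and sixth terms of (4), and both are non-decreasing in $L_c$. The preference for shallow cuts, inferred in [1] from an upper bound, thus holds for the optimal nonsmooth rate.

For example, take IID data, one layer on each side, $G_1=G_2=\sigma_1=1$ and $\sigma_2^2=M\ge\tau_1$. Then $V\le6/\tau$, while the synchronous value is at least $1/\tau_2$. Frequent server-side aggregation saves a factor $\Omega(\tau_1)$ in rounds against every synchronous protocol. No guarantee stated through the total variance $\sigma^2$ can show this gain, because exchanging $\sigma_1$ and $\sigma_2$ also gives $V\ge1/\tau_2$.

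### D. Effect of Server-Side Heterogeneity

The fourth term of (4) contains only client-side noise, whereas the sixth contains the heterogeneity of the whole model. One might hope to replace $\zeta_e$ by its client-side part. We show that this fails for *linear-span* protocols. In these, each layer of every query and of the output, measured from $\mathbf x^0$, lies in the span of the visible gradients of that layer. They include the algorithm of [1], and Algorithm 1 with $r=0$, which suffices for differentiable losses.

**Theorem 3.** *Let $M$ be even, $\Lambda=\min\{G_r,G_s,\zeta_e/2\}>0$, and $K$ sufficiently large. For every $\nu>0$, there is a noiseless differentiable instance that satisfies Assumptions 1 to 3, has initial gap at most $\Delta$, and has $f^z=f$ for all $z$, with the following properties. The client-side gradients of any two clients differ by at most $\nu$ everywhere, and every linear-span protocol has*

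$$\|\nabla f(\hat{\mathbf x})\|_\delta\ge10^{-5}\Big(\frac{\Delta\Lambda^2}{\delta K\tau_2}\Big)^{1/3}.$$

*Proof.* Take $\kappa=1$ and $P=K\tau_2$, and choose $m,J$ as in Theorem 2. For each odd $e$, introduce client-side variables $(a_e,b_e)$ and a server-side variable $c_e$. Put $\mathbf t=(a_1,c_1,a_3,c_3,\dots)$.

For $\alpha>0$, choose a smooth $\phi:\mathbb R^2\to[-1,1]$ with bounded gradient that equals $\pm1$ on $\{b=\pm\alpha a,\ |a|\ge\theta\}$. Give each sign to half of the clients of every edge. Their losses are $F^\pm=H\circ\Theta^\pm$, where

$$\Theta^\pm_e=a_e\pm\frac\alpha{1+\alpha^2}\vartheta(b_e\mp\alpha a_e),\qquad\Theta^\pm_{e+1}=c_e\mp\phi(a_e,b_e)\vartheta(c_e).$$

Once $\beta$ is small enough, the derivatives of $F^\pm$ in $(a_e,b_e,c_e)$ are

$$\big(\partial_eH(\mathbf t),\ 0,\ (1\mp\phi(a_e,b_e)\vartheta'(c_e))\,\partial_{e+1}H(\mathbf t)\big),$$

up to an error whose total norm is $O(\alpha)$ uniformly. Choose $\alpha$, and then $\beta$, so small that $\|\nabla F^\pm\|\le80$ and the client-side gradients differ by at most $\nu/\Lambda$. We also require the gradient of $F=(F^++F^-)/2$ to be within $1/(8\sqrt m)$ of that of $H(\mathbf t)$. By Lemma 3(b), $\|\nabla F\|_\rho\ge1/(8\sqrt m)$ wherever $\mathbf t$ is at a stage below $S$.

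Scale as in (11), combining the client-side layers with weights $G_l/G_r$ and, separately, the server-side layers with weights $G_l/G_s$. The stated assumptions then hold.

We claim that before edge period $j$, all gradients are supported on variables with index less than $e=\ell(2j)+1$. This is vacuous for $j=0$. Assume it for $j$. Let $\mathcal E^\pm$ be spanned by those variables and the line $b_e=\pm\alpha a_e$. At a point of $\mathcal E^\pm$:

- $\Theta^\pm$ is at stage $2j+1$, and $\ell(2j+1)=e$. So $\partial_{e'}H=0$ for $e'>e+1$.
- $\Theta^\pm_e=a_e$, and $\nabla\Theta^\pm_e=(1,\pm\alpha)/(1+\alpha^2)$ lies along the same line.
- If $|a_e|\le\theta$, then $\Theta^\pm$ is at stage $2j$, so $\partial_{e+1}H=0$. Otherwise $\phi=\pm1$ and $c_e=0$, so $\nabla\Theta^\pm_{e+1}=0$.

Thus $\nabla F^\pm$ maps $\mathcal E^\pm$ into itself, and its server-side part involves only the old variables. Each client therefore stays in its own subspace $\mathcal E^\pm$ throughout the period. This proves the claim for $j+1$.

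The output is at stage $2P<S$, so its error is at least $\Lambda/(640\sqrt m)$. The bound on $\sqrt m$ in Theorem 2 finishes the proof. ∎

At $\nu=0$ the situation changes. Every client then obtains the exact $\nabla f$ at a common model in each iteration, and the method of [8] achieves $O((\Delta G^2/(\delta K\tau))^{1/3})$ for large $K$. When $G_r$, $G_s$ and $\zeta_e$ are comparable, the worst-case number of rounds for linear-span protocols therefore jumps by a factor $\Omega(\tau_1)$ between $\nu=0$ and any $\nu>0$.

## V. Conclusion

We removed smoothness from the convergence theory of hierarchical split learning and determined the optimal dimension-free rate, layer by layer, up to an absolute constant. The rate is attained by letting each layer be private, shared by an edge, or shared by the whole network. Frequent server-side aggregation averages out server-side noise, but for linear-span protocols it does not remove server-side heterogeneity. The guarantees concern the expected Goldstein measure, and the lower bounds require many rounds and high dimension.
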